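# Sampled Active Subspaces: Approximating Robust PCA and Low-Rank Representation in Nearly Linear Time When the Solution Has Low Rank

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nuclear Norm Regularization, Active Subspace, Robust PCA, Low-Rank Representation, Randomized Algorithms.

## Abstract

We study the cost of solving nuclear norm regularized problems with a nonsmooth loss on arbitrary data. Given a rank bound $r$ and an accuracy $\varepsilon$, our algorithms return, with probability at least $2/3$, a point whose objective value is at most $1+\varepsilon$ times the best value at rank $r$. This is a $(1+\varepsilon)$-approximation of the convex optimum whenever some optimal solution has rank at most $r$. For robust PCA of an $m\times n$ matrix $D$, with any loss weight $\lambda$, the cost is $O(\mathrm{nnz}(D)\log mn)+(m+n)\,\mathrm{poly}(r,1/\varepsilon,\log mn)$ arithmetic operations. For low-rank representation with $D$ as its own dictionary, the cost is $mn\,\mathrm{poly}(r,1/\varepsilon,\log mn,\log(2+\lambda\|D\|_F))$. For an arbitrary dictionary and the $\ell_{2,1}$ loss, we reduce the problem to $\mathrm{poly}(r,1/\varepsilon,\log mn)$ ridge regressions. No incoherence, noise model, strict complementarity or warm start is assumed. The output has rank $\mathrm{poly}(r,1/\varepsilon,\log mn)$, which may exceed $r$, and the polynomials have large degree.

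## 1 Introduction

Many models of low-rank learning take the form

$$\min_{X,E}\ \|X\|_*+\lambda\|E\|_\ell,\quad\text{s.t.}\quad D=AX+E,\tag{1}$$

where $D\in\mathbb R^{m\times n}$ is the data and $A$ is a dictionary. With $A=I$ and the entrywise $\ell_1$ loss, this is robust PCA (RPCA) (Candès et al., 2011). With the $\ell_{2,1}$ loss, it is outlier pursuit for $A=I$ (Xu et al., 2010) and low-rank representation (LRR) for $A=D$ (Liu et al., 2010).

Problem (1) is convex, but its general solvers are expensive. Augmented Lagrangian methods compute a singular value decomposition (SVD) in each iteration (Lin et al., 2010), at cubic cost in the worst case. Conditional gradient methods need only leading singular vectors (Jaggi & Sulovský, 2010; Shalev-Shwartz et al., 2011). Applied to a smoothed RPCA loss, however, their iteration bound for relative error $\varepsilon$ is of order $\lambda^2mn/\varepsilon^2$. For $m=n$ and the usual $\lambda=n^{-1/2}$, the total is again cubic.

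Liu & Yan (2012) proposed to exploit the low rank of the solution. They write $X=QJ$, where the *active subspace* $Q$ has $r$ orthonormal columns, so that

$$\min_{Q,J,E}\ \|J\|_*+\lambda\|E\|_\ell,\quad\text{s.t.}\quad D=AQJ+E,\ \ Q^TQ=I\tag{2}$$

replaces (1). One iteration of their RPCA method costs $O(mnr)$. Their bound on the optimality gap contains a multiplier discrepancy that is observed, but not proved, to be small. For LRR their evidence is experimental. This leaves the question behind the proposal open: *does a low-rank solution, by itself, allow (1) to be solved in time nearly linear in the size of the data?*

We show that it does for RPCA and LRR, up to relative error $\varepsilon$, provided the active subspace may have dimension $\mathrm{poly}(r,1/\varepsilon,\log mn)$. In each result below, $r$ is an input, the success probability is at least $2/3$, and the objective value is compared with the best value at rank $r$.

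- **RPCA** takes $O(\mathrm{nnz}(D)\log mn)+(m+n)\,\mathrm{poly}(r,1/\varepsilon,\log mn)$ operations, for every $D$ and $\lambda$ (Theorem 3.1). The term that reads the data is independent of $r$ and $\varepsilon$.
- **The $\ell_{2,1}$ problem with any dictionary** reduces to $\mathrm{poly}(r,1/\varepsilon,\log mn)$ ridge regressions, each with a single right-hand side (Theorem 3.2).
- **LRR** takes $mn\,\mathrm{poly}(r,1/\varepsilon,\log mn,\log(2+\lambda\|D\|_F))$ operations, for every $D$ and $\lambda$ (Theorem 3.3).

The main obstacle is that the two terms of (1) call for different geometries. The loss becomes well conditioned after rows and columns are reweighted, but the nuclear norm is tied to the original coordinates. We round the weights to a logarithmic number of values and use only subspaces that are invariant under the weight matrix. The projector onto such a subspace is orthogonal in both geometries. It approximates the loss well and never increases the nuclear norm.

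Section 2 fixes notation and lists the results we quote. Section 3 gives the algorithms, their guarantees and the related work. Section 4 concludes, and the appendices contain the proofs.

## 2 Summary of Notations

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms. The norm $\|M\|_1$ is the sum of the absolute entries, and $\|M\|_{2,1}$ is the sum of the Euclidean column norms. The $i$-th row of $M$ is $M_{i:}$, and the $j$-th column of $D$ is $d_j$. The number of nonzero entries of $D$ is $\mathrm{nnz}(D)$. For orthonormal $Q$, let $\Pi_Q=QQ^T$. We assume $m,n\ge2$ and $D\ne0$.

Put $\nu=1/\lambda$. After division by $\lambda$, the objective of (1) is

$$F(X)=\nu\|X\|_*+\|D-AX\|_\ell,\qquad\text{and we set}\quad f_r=\min_{\operatorname{rank}X\le r}F(X).$$

The loss and dictionary are specified in each subsection. If (1) has a solution of rank at most $r$, then $f_r=\min F$.

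For a positive vector $a$, let $W_a=\operatorname{diag}(a)$. A *level* of $a$ is a maximal set of indices on which $a$ is constant. The *graded hull* of a set of vectors is the span of their restrictions to the levels. If there are $L$ levels, the graded hull of $k$ vectors has dimension at most $Lk$. It has an orthonormal basis in which each vector is supported on one level; we call such a basis graded. Its projector commutes with $W_a$.

We count real arithmetic operations and random draws. The SVD of an $m\times k$ matrix is charged $O(mk^2)$. Low-rank matrices are stored in factored form. We use five known results.

**(F1)** (Song et al., 2017.) In time $O(\mathrm{nnz}(M))+(m+n)\,\mathrm{poly}(r)$ one can find $X$ of rank at most $r$ such that, with constant probability, $\|M-X\|_1\le C_0\min_{\operatorname{rank}Z\le r}\|M-Z\|_1$. Here $C_0=\mathrm{poly}(r)\log mn$. By repeating and comparing the runs with (F2), we may take the probability to be $0.9$.

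**(F2)** (Indyk, 2006.) From the inner products of $x$ with $O(\log(1/p))$ independent Cauchy vectors, one obtains a number in $[\|x\|_1,2\|x\|_1]$ with probability $1-p$.

**(F3)** (Deshpande & Varadarajan, 2007.) In time $mn\,\mathrm{poly}(r,\log mn)$ one can find $\mathrm{poly}(r,\log mn)$ columns of $D$ such that, with probability $0.9$, the projector $\Pi_0$ onto their span satisfies $\|(I-\Pi_0)D\|_{2,1}\le2\min_{\operatorname{rank}Z\le r}\|D-Z\|_{2,1}$.

**(F4)** (Grötschel et al., 1988, Section 4.3.) Let a convex body in $\mathbb R^N$ have a membership test and known inner and outer balls, of radii $\varrho_0$ and $\varrho_1$. A convex $\Lambda$-Lipschitz function can be minimized over it, to additive error $\delta$, with $\mathrm{poly}(N,\log(\varrho_1/\varrho_0),\log(2+\Lambda\varrho_1/\delta))$ operations, tests and evaluations. The evaluations need only polynomially many digits.

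**(F5)** (Matrix Bernstein inequality; Tropp, 2012.) Let $y_j\in\mathbb R^m$ satisfy $\sum_jy_jy_j^T\preceq I$. Keep each index $j$ independently with probability $\pi_j\ge\min(1,c\|y_j\|^2\log m)$, where $c$ is a large absolute constant. Then, with probability $0.99$, $\|\sum_{j\text{ kept}}y_jy_j^T/\pi_j-\sum_jy_jy_j^T\|\le1/2$.

## 3 Algorithms and Analysis

### 3.1 Solving RPCA by Sampled Active Subspaces

In this subsection $F(X)=\nu\|X\|_*+\|D-X\|_1$. We may assume $\nu<\sqrt{mn}$. Otherwise $\|X\|_1\le\nu\|X\|_*$ for all $X$, and $X=0$ is optimal. Let $L=2+\lceil\log_2\max(m,n)\rceil$.

#### 3.1.1 The Algorithm

We first describe how weights are formed. Let $\rho_1,\dots,\rho_m$ and $\rho'_1,\dots,\rho'_n$ be nonnegative numbers with the same sum $\rho>0$. Suppose we know estimates $\hat\rho_i\in[\rho_i,2\rho_i]$, and similarly for the $\rho'_j$.

Let $\hat\rho=\sum_i\hat\rho_i$. Let $\alpha_i$ be the least number of the form $2^t\hat\rho/m$, with $t\in\{0,1,\dots\}$, that is at least $\hat\rho_i$. Then $\sum_i\alpha_i\le3\hat\rho\le6\rho$. Define $\beta_j$ in the same way from the estimates of the $\rho_j'$. Normalize $\alpha,\beta$ to probability vectors $a,b$, and put $S=\max(\sum_i\alpha_i,\sum_j\beta_j)$. Then $a$ and $b$ each have at most $L$ levels, and

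$$\rho\le S\le6\rho,\qquad Sa_i\ge\rho_i,\qquad Sb_j\ge\rho'_j,\qquad a_i\ge\tfrac1{3m},\qquad b_j\ge\tfrac1{3n}.\tag{3}$$

The algorithm starts from a coarse solution $X_0$, supplied by Lemma 3.1 below. It has rank at most $r_0=Lr$ and satisfies $F(X_0)\le C_1f_r$. We form weights from the numbers

$$\rho_i=\|(D-X_0)_{i:}\|_1+\nu\big((X_0X_0^T)^{1/2}\big)_{ii},\qquad\rho'_j=\|(D-X_0)_{:j}\|_1+\nu\big((X_0^TX_0)^{1/2}\big)_{jj}.\tag{4}$$

Both families sum to $F(X_0)$. The first terms are estimated by (F2), and the second terms come from the SVD of $X_0$. If $F(X_0)=0$, we return $X_0$.

For a primal matrix $Z$ and a multiplier $Y$, write

$$Z^\flat=W_a^{-1/2}ZW_b^{-1/2},\qquad Y^\sharp=W_a^{1/2}YW_b^{1/2}.$$

Then $\langle Y,Z\rangle=\langle Y^\sharp,Z^\flat\rangle$.

---

**Algorithm 1** RPCA by sampled active subspaces

**Initialize:** Compute $X_0$ and the weights $(a,b,S)$ for (4). Divide $D$ and $X_0$ by $S$.

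**Parameters:** $\delta=\varepsilon/(90C_1)$, $\ \tau=(2+1/\delta)(r+r_0)$, $\ \eta=\delta^2/(2\tau^2)$, $\ T=\lceil\eta^{-1}\ln(1/\delta)\rceil$, $\ s=\lceil(4\tau/\delta)^4\rceil$.

**for** $t=0,\dots,T-1$ **do**

1. Define $(Y_t)_{ij}$ as $(D-X_t)_{ij}/(\delta a_ib_j)$, clipped to $[-1,1]$. Entries are evaluated only when needed.
2. Draw $s$ column indices from $b$ and $s$ row indices from $a$. Let $Q\in\mathbb R^{m\times q}$ be a graded basis, with respect to $a$, of the hull of the drawn columns of $Y_t$ and the column space of $X_0$. Define $P\in\mathbb R^{n\times p}$ likewise from the rows and $b$.
3. Draw $h=\lceil16qp\tau^2/\delta^2\rceil$ fresh pairs $(i,j)$ from $a\otimes b$. Let $\hat G$ be the average of $(Y_t)_{ij}Q_{i:}^TP_{j:}/\sqrt{a_ib_j}$.
4. With $Z(C)=X_0+W_a^{1/2}QCP^TW_b^{1/2}$, find $C_t$ that solves, to additive error $\delta$,
$$\min_{C\in\mathbb R^{q\times p},\ \|C\|_*\le\tau}\ \nu\|Z(C)\|_*-\langle\hat G,C\rangle.$$
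5. Set $Z_t=Z(C_t)$ and $X_{t+1}=(1-\eta)X_t+\eta Z_t$.

**end for**

**Output:** $S\,X_T$, factored as $Q^*J^*$ with $Q^*$ orthonormal.

---

Step 4 is a small problem. Since the bases are graded, $W_aQ=Q\bar W_a$ and $W_bP=P\bar W_b$ for small diagonal matrices $\bar W_a,\bar W_b$. Hence

$$\|Z(C)\|_*=\|Q^TX_0P+\bar W_a^{1/2}C\bar W_b^{1/2}\|_*.\tag{5}$$

#### 3.1.2 Analysis

The first lemma supplies the starting point. An $\ell_1$ approximation of $D$ is not enough for this, because it may fit a large outlier and so have a large nuclear norm.

**Lemma 3.1** *With probability at least $0.89$, in time $O(\mathrm{nnz}(D)\log mn)+(m+n)\,\mathrm{poly}(r,\log mn)$, one can compute $X_0$ of rank at most $Lr$ with $F(X_0)\le C_1f_r$. Here $C_1=O(LrC_0)$.*

In the next two lemmas we assume that the initialization succeeded, and we work in the scaled units, where $S=1$. Define

$$\mathcal K=\{X:\ \|(X-X_0)^\flat\|_*\le\tau\}.$$

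The radius $\tau$ depends on $m$ and $n$ only through logarithms. Even so, $\mathcal K$ contains a point almost as good as any point of rank $r$.

**Lemma 3.2** *There is $X'\in\mathcal K$ with $F(X')\le f_r+\delta/2$.*

Each round solves a linearized problem over all of $\mathcal K$, although it sees only a sample of the multiplier.

**Lemma 3.3** *Let $\Lambda_t(Z)=\nu\|Z\|_*-\langle Y_t,Z\rangle$. Then $Z_t\in\mathcal K$. Moreover, there is a random variable $e_t\ge0$, with expectation at most $\delta$ given $X_t$, such that*

$$\Lambda_t(Z_t)\le\min_{Z\in\mathcal K}\Lambda_t(Z)+\delta+e_t.$$

These lemmas give the first main result.

**Theorem 3.1** *For every $D$, $\lambda>0$, $r\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 runs in time*

$$O(\mathrm{nnz}(D)\log mn)+(m+n)\,\mathrm{poly}(r,1/\varepsilon,\log mn).$$

*Its output $Q^*$ has $\mathrm{poly}(r,1/\varepsilon,\log mn)$ columns. With probability at least $2/3$, $F(Q^*J^*)\le(1+\varepsilon)f_r$. In particular, if RPCA has an optimal solution of rank at most $r$, the output is within a factor $1+\varepsilon$ of the convex optimum.*

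The error matrix $E^*=D-Q^*J^*$ is represented implicitly, so the constraint in (2) holds exactly. For a dense $n\times n$ matrix, the time is $O(n^2\log n)$ as long as $r/\varepsilon$ is below a small fixed power of $n$.

The theorem also applies when $r$ is too small. Let $f^o$ be the optimal value of (1), and let $\sigma_i$ be the singular values of a solution. Truncating that solution, as Liu & Yan (2012) do, gives $\lambda f_r\le f^o+(\lambda\sqrt{mn}-1)\sum_{i>r}\sigma_i$. Thus the output has objective value in (1) at most

$$(1+\varepsilon)\Big(f^o+(\lambda\sqrt{mn}-1)\sum_{i>r}\sigma_i\Big).$$

This has the form of their Theorem 3.2, with a prescribed relative error in place of the uncontrolled term.

#### 3.1.3 Connections to Previous Results

The fast RPCA algorithms of Netrapalli et al. (2014), Yi et al. (2016) and Cherapanamjeri et al. (2017) recover a planted matrix exactly. They assume incoherence and a small fraction of outliers in each row and column. Gong et al. (2026) study a factorized objective, also for a planted model. Garber & Kaplan (2021) solve nonsmooth convex problems with low-rank SVDs, given a warm start and a strict complementarity condition. Hsieh & Olsen (2014) select active subspaces for smooth losses. Theorem 3.1 needs none of these hypotheses. It bounds the objective value and makes no claim about recovery.

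The closest worst-case results omit either the regularizer or the nonsmooth loss. Avron et al. (2017) treat regularized low-rank approximation with the Frobenius loss. For the unregularized $\ell_1$ loss, Song et al. (2017) obtain (F1). Ban et al. (2019) and Mahankali & Woodruff (2021) obtain the factor $1+\varepsilon$, in time exponential in $\mathrm{poly}(r/\varepsilon)$.

Our proof remains valid at $\nu=0$, which is their setting. In that setting exact minimization is NP-hard already for $r=1$ (Gillis & Vavasis, 2018). Our concern is $\nu>0$. It does not follow from the unregularized case, since a small $\ell_1$ perturbation can change $\nu\|X\|_*$ by a large amount.

Several ingredients are borrowed. Subtracting a coarse solution to convert additive error into relative error appears in the three $\ell_1$ papers above. Nuclear norms weighted by marginals were studied by Foygel et al. (2011). The sampling estimate is that of Frieze et al. (2004). The smoothing is that of Nesterov (2005), and the outer loop is a conditional gradient method. The splitting (7) below is a case of Holmstedt's (1970) formula.

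We sample the multiplier because sampling the data is insufficient. At $\nu=0$, any $\mathrm{poly}(r)$ columns of $D$ can lose a factor of almost $\sqrt r$ (Song et al., 2017).

### 3.2 Solving Problems with a Dictionary

Now let $A\in\mathbb R^{m\times d}$ be arbitrary, and let $F(X)=\nu\|X\|_*+\|D-AX\|_{2,1}$ with $\nu>0$. Put $\kappa=2+\lambda\|A\|_F$. For $\gamma>0$, define

$$M_\gamma=(A^TA+\gamma I)^{-1}A^T,\qquad\|x\|_\gamma^2=\|Ax\|^2+\gamma\|x\|^2.$$

A *ridge solve* approximates $M_\gamma p$ in the norm $\|\cdot\|_\gamma$, for one unit vector $p$. Some linear solve is unavoidable for general $A$, since for a single data column and small $\nu$, problem (1) is approximate least squares.

#### 3.2.1 The Algorithm

For this loss the active subspace can be chosen in one step.

---

**Algorithm 2** The $\ell_{2,1}$ problem by a sampled active subspace

**Parameters:** $r\ge1$ and $\varepsilon\in(0,1/2]$.

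1. Compute $\Pi_0$ by (F3), and let $S=\|(I-\Pi_0)D\|_{2,1}$. Put $b_j=\frac12\big(\|(I-\Pi_0)d_j\|/S+1/n\big)$, or $b_j=1/n$ if $S=0$.
2. Draw $s=\lceil(320r/\varepsilon^2)^2\rceil$ columns of $D$ from $b$. Let $p_1,\dots,p_k$ be an orthonormal basis of the span of these columns and the range of $\Pi_0$.
3. Let $\Gamma=\{r\nu^2\varepsilon^{-1}(1+\varepsilon)^{-t}:\ t=0,\dots,\lceil\log_{1+\varepsilon}(2nr/\varepsilon^2)\rceil\}$. For each $\gamma\in\Gamma$ and $l\le k$, compute $x_{l,\gamma}$ with
$$\|x_{l,\gamma}-M_\gamma p_l\|_\gamma^2\le\frac{\varepsilon\gamma}{k(\|A\|_F^2+\gamma)}.$$
4. Let $Q^*$ be an orthonormal basis of the span of all the $x_{l,\gamma}$. Compute $J^*$ by Lemma 3.5.

**Output:** $(Q^*,J^*)$.

---

Every $\gamma\in\Gamma$ is at least $\varepsilon\nu^2/(4n)$. The size of $\Gamma$ does not depend on $A$.

#### 3.2.2 Analysis

The subspace loses little, and problem (2) is cheap once the subspace is fixed.

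**Lemma 3.4** *With probability at least $0.85$, $\min_JF(Q^*J)\le(1+7\varepsilon)f_r$.*

**Lemma 3.5** *For orthonormal $Q\in\mathbb R^{d\times q}$, one can find $J^*$ with $F(QJ^*)\le\min_JF(QJ)+\varepsilon\min_XF(X)$ in time $(mn+d+\mathrm{nnz}(A))\,\mathrm{poly}(q,\log(n\kappa/\varepsilon))$.*

Running Algorithm 2 with $\varepsilon/8$ in place of $\varepsilon$ and combining the two lemmas gives the following.

**Theorem 3.2** *For every $D$, $A$, $\lambda>0$, $r\ge1$ and $\varepsilon\in(0,1)$, one can compute $(Q^*,J^*)$ such that $F(Q^*J^*)\le(1+\varepsilon)f_r$ with probability at least $2/3$. The number of columns of $Q^*$ and the number of ridge solves are $\mathrm{poly}(r,1/\varepsilon,\log mn)$. The remaining work is $(mn+d+\mathrm{nnz}(A))\,\mathrm{poly}(r,1/\varepsilon,\log(mn\kappa))$.*

For outlier pursuit the ridge solves are trivial, and a rank bound is available in advance. At an optimum $X$ there is $Y\in\nu\,\partial\|X\|_*$ whose columns have norm at most one. Thus $\nu^2\operatorname{rank}X\le\|Y\|_F^2\le n$. Hence outlier pursuit can be $(1+\varepsilon)$-approximated on every input in time $mn\,\mathrm{poly}(1+\lambda^2n,1/\varepsilon,\log mn)$. This is nearly linear for fixed $\varepsilon$ and $\lambda=O(n^{-1/2})$.

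For LRR the ridge systems involve $D$ itself and may be badly conditioned. Graded subspaces resolve this through the next lemma.

**Lemma 3.6** *Let $Z\in\mathbb R^{m\times n}$ have rank at most $k$, and let $\varepsilon\in(0,1)$. There is an orthogonal projector $\Pi$ on $\mathbb R^n$, of rank at most $k(2+\log_{1+\varepsilon}(n/\varepsilon))$, with*

$$\|D-D\Pi\|_{2,1}\le(1+\varepsilon)\|D-Z\|_{2,1}.$$

*Given $Z$ in factored form, a basis for $\Pi$ can be computed in time $mn\,\mathrm{poly}(k,1/\varepsilon,\log n)$.*

The lemma gives two cases. If the loss at rank $r$ is large compared with $\nu$, then $\nu$ can be increased at little cost. Otherwise the ridge systems have effective dimension about $\sqrt n$, and a preconditioner can be built in nearly linear time.

**Theorem 3.3** *Let $A=D$. For every $D$, $\lambda>0$, $r\ge1$ and $\varepsilon\in(0,1)$, one can compute, in time*

$$mn\,\mathrm{poly}\big(r,1/\varepsilon,\log mn,\log(2+\lambda\|D\|_F)\big),$$

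*a pair $(Q^*,J^*)$ such that $F(Q^*J^*)\le(1+\varepsilon)f_r$ with probability at least $2/3$. The matrix $Q^*$ has $\mathrm{poly}(r,1/\varepsilon,\log mn)$ columns.*

#### 3.2.3 Connections to Previous Results

Lin et al. (2011) and Liu & Yan (2012) reduce the cost of one LRR iteration, without bounding the number of iterations independently of the data. The solver of Xiao et al. (2015) begins with an SVD of $D$. We know of no published nearly linear worst-case bound for LRR with a low-rank solution.

Steps 1 and 2 of Algorithm 2 follow work on unregularized subspace approximation (Deshpande & Varadarajan, 2007; Clarkson & Woodruff, 2015; Sohler & Woodruff, 2018). Step 3 builds a space of rational Krylov type (Ruhe, 1984). We also use the factored form of the nuclear norm (Srebro et al., 2004) and ridge leverage scores (Alaoui & Mahoney, 2015; Cohen et al., 2017).

## 4 Conclusions and Future Work

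For RPCA and LRR, a given bound on the rank of an optimal solution suffices for a $(1+\varepsilon)$-approximation in time nearly linear in the data size, up to factors polynomial in $r/\varepsilon$. For RPCA the active subspace is built from sampled multipliers. For LRR it is built from ridge regressions on sampled data.

These are complexity results. The exponents are large, and we make no claim about practical speed. We have not shown that the dependence on $r$ can be made linear, or that $r$ can be detected automatically. General sampling operators, and the $\ell_1$ loss with a dictionary, are also not covered.

## A Proof of Lemma 3.1

We use the classical Schur test.

**Lemma A.1** *Let $a,b$ be positive vectors. Suppose $\sum_j|Z_{ij}|\le Ka_i$ for all $i$ and $\sum_i|Z_{ij}|\le Kb_j$ for all $j$. Then $\|W_a^{-1/2}ZW_b^{-1/2}\|\le K$. In particular, $\|Z\|^2$ is at most the largest absolute row sum times the largest absolute column sum.*

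**Proof** For unit vectors $x,y$, the Cauchy–Schwarz inequality gives

$$\sum_{i,j}|Z_{ij}|\frac{|x_iy_j|}{\sqrt{a_ib_j}}\le\Big(\sum_{i,j}|Z_{ij}|\frac{x_i^2}{a_i}\Big)^{1/2}\Big(\sum_{i,j}|Z_{ij}|\frac{y_j^2}{b_j}\Big)^{1/2}\le K.$$

For the last assertion, take $a$ and $b$ constant. ∎

**Proof (of Lemma 3.1).** Let $X$ attain $f_r$, and put $E=D-X$. Let $h=\lfloor\nu^2\rfloor$. Obtain $D'$ from $D$ by setting its $h$ entries of largest magnitude to zero. Summing $|X_{ij}|+|E_{ij}|$ over those entries gives

$$\|D-D'\|_1\le\sqrt h\,\|X\|_F+\|E\|_1\le f_r.\tag{6}$$

Let $E_h$ keep the $h$ largest entries of $E$. Every other entry is at most $\|E\|_1/(h+1)$ in magnitude, so $\|E-E_h\|_F\le\|E\|_1/\sqrt{h+1}$. Since $D-D'$ is a best $h$-term approximation of $D$ in Frobenius norm,

$$\nu\|D'\|_F\le\nu\|D-E_h\|_F\le\nu\|X\|_F+\|E\|_1\le f_r.\tag{7}$$

Apply (F1) to $D'$. This gives $X_1$ of rank at most $r$. By (6), its residual $R=D'-X_1$ satisfies

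$$\|R\|_1\le C_0\|D'-X\|_1\le2C_0f_r.$$

If $R=0$, take $X_0=X_1$. Then (6) and (7) give $F(X_0)\le(1+\sqrt r)f_r$.

Otherwise, use (F2) to form weights $(a,b,S)$ for the absolute row and column sums of $R$. These weights are used only in this proof. With probability $0.99$ they satisfy (3), and then $S\le12C_0f_r$. Call the position $(i,j)$ *light* if $\nu^2a_ib_j\le1$, and *heavy* otherwise. Let $X_0$ equal $X_1$ at light positions and zero at heavy positions.

Consider a level $I$ of $a$, with value $\alpha$. Its light positions form a rectangle $I\times J_I$, where $J_I=\{j:\nu^2\alpha b_j\le1\}$. So $X_0$ is a sum of at most $L$ submatrices of $X_1$, and its rank is at most $Lr$.

*The loss.* We have $|I|\le1/\alpha$, and at most $\nu^2\alpha$ indices lie outside $J_I$. Hence there are at most $L\nu^2$ heavy positions in all. By (6) and (7),

$$\|D-X_0\|_1\le\|D-D'\|_1+\|R\|_1+\sqrt L\,\nu\|D'\|_F\le(1+2C_0+\sqrt L)f_r.$$

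*The nuclear norm.* Suppose $\nu>0$. On $I\times J_I$, the absolute row sums of $R$ are at most $S\alpha$, and its absolute column sums are at most $S/(\nu^2\alpha)$. By Lemma A.1, this block of $R$ has spectral norm at most $S/\nu$.

The corresponding block of $X_1=D'-R$ has rank at most $r$. Pair it with its polar factor, whose Frobenius norm is at most $\sqrt r$ and whose nuclear norm is at most $r$. This bounds the nuclear norm of the block by $\sqrt r\|D'\|_F+rS/\nu$. Summing over the levels,

$$\nu\|X_0\|_*\le L(\sqrt r+12rC_0)f_r.$$

The work consists of sorting the nonzero entries, applying (F1), and multiplying $R$ and $R^T$ by $O(\log mn)$ vectors. ∎

## B Proof of Lemma 3.2

**Proof** Put $K=2+1/\delta$ and $\theta_i=((X_0X_0^T)^{1/2})_{ii}$. In the scaled units, (3) and (4) give

$$\|(D-X_0)_{i:}\|_1\le a_i,\qquad\nu\theta_i\le a_i,\qquad\nu\|X_0\|_*\le1.$$

Take any $X$, and let $I=\{i:\|(X-X_0)_{i:}\|_1>Ka_i\}$. Write $a(I)=\sum_{i\in I}a_i$. Replace the rows of $X$ indexed by $I$ with the same rows of $X_0$.

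On a replaced row, the loss was at least $(K-1)a_i$ and becomes at most $a_i$. The total loss therefore falls by at least $a(I)/\delta$.

Next consider the nuclear norm. Setting rows of $X$ to zero does not increase it. Let $X_0=U\Sigma V^T$ be a skinny SVD. The inserted rows form the matrix $(U\Sigma^{1/2})_{I:}\,\Sigma^{1/2}V^T$, whose nuclear norm is at most $(\sum_{i\in I}\theta_i)^{1/2}\|X_0\|_*^{1/2}$. Hence $\nu\|X\|_*$ rises by at most $\sqrt{a(I)}$.

Altogether, $F$ rises by at most $\sqrt{a(I)}-a(I)/\delta\le\delta/4$.

Start with an $X$ that attains $f_r$. Apply this operation to the rows, and then apply the analogous operation to the columns of the result. The final matrix $X'$ satisfies $F(X')\le f_r+\delta/2$.

The difference $X'-X_0$ is $X-X_0$ with some rows and columns set to zero, so its rank is at most $r+r_0$. The column operation cannot increase its absolute row sums. Thus its absolute row and column sums are at most $Ka_i$ and $Kb_j$. Lemma A.1 gives $\|(X'-X_0)^\flat\|\le K$. Therefore $\|(X'-X_0)^\flat\|_*\le K(r+r_0)=\tau$. ∎

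## C Proof of Lemma 3.3

**Lemma C.1** *Let $b$ be a probability vector, let $\|z_j\|\le1$, and let $V$ have columns $\sqrt{b_j}\,z_j$. Draw $j_1,\dots,j_s$ independently from $b$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le1/s$ such that $\|(I-\Pi)V\|^2\le\xi$ for every orthogonal projector $\Pi$ whose range contains the drawn vectors.*

**Proof** Let $B=s^{-1}\sum_lz_{j_l}z_{j_l}^T$ and $\xi=\|VV^T-B\|_F$. The matrix $B$ averages $s$ independent terms, each with mean $VV^T$ and Frobenius norm at most one. So $\mathbb E\xi^2\le1/s$. Since $(I-\Pi)B=0$,

$$\|(I-\Pi)V\|^2=\|(I-\Pi)(VV^T-B)(I-\Pi)\|\le\xi.\qquad∎$$

**Proof (of Lemma 3.3).** Write $Y=Y_t$, $\Lambda=\Lambda_t$ and $G=Q^TY^\sharp P$. Since $(Z(C)-X_0)^\flat=QCP^T$, we have $Z_t\in\mathcal K$, and

$$\Lambda(Z(C))=\nu\|Z(C)\|_*-\langle Y,X_0\rangle-\langle G,C\rangle.$$

Let $Z\in\mathcal K$, and put $N=(Z-X_0)^\flat$ and $C'=Q^TNP$. Then $\|C'\|_*\le\tau$. Step 4 therefore gives

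$$\Lambda(Z_t)\le\Lambda(Z(C'))+\delta+2\tau\|\hat G-G\|_F.$$

The projectors $\Pi_Q$ and $\Pi_P$ commute with $W_a$ and $W_b$, respectively, and $\Pi_QX_0\Pi_P=X_0$. Consequently

$$Z(C')=\Pi_QZ\Pi_P,\qquad\text{and so}\qquad\|Z(C')\|_*\le\|Z\|_*.$$

For the linear term,

$$\langle Y,Z-Z(C')\rangle=\langle Y^\sharp,(I-\Pi_Q)N+\Pi_QN(I-\Pi_P)\rangle\le\tau\big(\|(I-\Pi_Q)Y^\sharp\|+\|Y^\sharp(I-\Pi_P)\|\big).$$

The claimed inequality thus holds with

$$e_t=\tau\big(\|(I-\Pi_Q)Y^\sharp\|+\|Y^\sharp(I-\Pi_P)\|+2\|\hat G-G\|_F\big).$$

It remains to bound the expectation. Apply Lemma C.1 to $z_j=W_a^{1/2}Y_{:j}$. These vectors have norm at most one, and $V=Y^\sharp$. The range of $Q$ is graded, so it contains the drawn $z_j$. Hence $\mathbb E\|(I-\Pi_Q)Y^\sharp\|\le s^{-1/4}$. The same argument applies to $P$.

Given $Q$ and $P$, each term in Step 3 has mean $G$. Its expected squared Frobenius norm is at most $\sum_{i,j}\|Q_{i:}\|^2\|P_{j:}\|^2=qp$. So $\mathbb E\|\hat G-G\|_F\le\sqrt{qp/h}\le\delta/(4\tau)$. (If $qp=0$, both matrices are empty.) Therefore $\mathbb Ee_t\le2\tau s^{-1/4}+\delta/2\le\delta$. ∎

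## D Proof of Theorem 3.1

**Proof** The initialization succeeds with probability at least $0.88$. Condition on this event. In the scaled units, $F(X_0)\le1\le6C_1f_r$. Define

$$H(X)=\sum_{i,j}\max_{|y|\le1}\Big\{y(D-X)_{ij}-\frac\delta2a_ib_jy^2\Big\},\qquad\Phi(X)=\nu\|X\|_*+H(X).$$

Then $0\le\Phi\le F\le\Phi+\delta/2$. The function $H$ is convex, with $\nabla H(X_t)=-Y_t$. The derivative of its $(i,j)$ term is $1/(\delta a_ib_j)$-Lipschitz, so

$$H(X_t+Z)\le H(X_t)-\langle Y_t,Z\rangle+\frac{\|Z^\flat\|_F^2}{2\delta}.$$

All iterates lie in the convex set $\mathcal K$, so $\|(Z_t-X_t)^\flat\|_F\le2\tau$. Use the convexity of the nuclear norm and the identity $2\eta^2\tau^2/\delta=\eta\delta$ to get

$$\Phi(X_{t+1})\le\Phi(X_t)+\eta\big(\Lambda_t(Z_t)-\Lambda_t(X_t)\big)+\eta\delta.$$

Let $X'$ be as in Lemma 3.2. The convexity of $H$ gives $\Lambda_t(X')-\Lambda_t(X_t)\le\Phi(X')-\Phi(X_t)$. By Lemma 3.3, the gap $g_t=\Phi(X_t)-\Phi(X')$ satisfies

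$$g_{t+1}\le(1-\eta)g_t+\eta(2\delta+e_t),\qquad g_0\le1.$$

Hence $g_T\le3\delta+\bar e$, where $\bar e=\sum_{t<T}\eta(1-\eta)^{T-1-t}e_t$. The variable $\bar e$ is nonnegative with mean at most $\delta$, so $\bar e\le10\delta$ with probability at least $0.9$. On that event,

$$F(X_T)\le F(X')+13\delta+\delta/2\le f_r+14\delta\le(1+84C_1\delta)f_r\le(1+\varepsilon)f_r.$$

The overall success probability exceeds $2/3$.

*Running time.* In the rest of this proof, "polynomial" means $\mathrm{poly}(r,1/\varepsilon,\log mn)$. The quantities $T$, $s$, $h$ and $q,p\le L(r_0+s)$ are polynomial. So is the rank of each $X_t$, which is at most $r_0+tL(r_0+s)$.

The initialization, together with sorting $D$ for lookups, has the cost stated in Lemma 3.1. After that, one entry of $Y_t$ costs polynomial time. A round evaluates $s(m+n)+h$ entries and orthonormalizes polynomially many vectors.

By (5), Step 4 is a convex problem in $qp$ variables whose objective can be evaluated in polynomial time. Its Lipschitz constant is at most $\nu\sqrt q+\|\hat G\|_F\le(\sqrt q+3)\sqrt{mn}$, by (3). Its domain contains a Frobenius ball of radius $\tau/\sqrt q$ and lies in one of radius $\tau$. So (F4) solves it in polynomial time. ∎

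## E Proof of Lemma 3.4

**Proof** Write $f=f_r$, which is positive. Let $\Pi$ project onto the span of $p_1,\dots,p_k$.

*Step 1: the sample.* If $X$ has rank at most $r$, so does $AX$. Thus (F3) gives $S\le2f$ with probability $0.9$. If $S>0$, apply Lemma C.1 to $z_j=(I-\Pi_0)d_j/(2Sb_j)$. By Markov's inequality, $\xi\le20/\sqrt s$ with probability $0.95$. On these two events,

$$\|(I-\Pi)DW_b^{-1/2}\|^2\le4S^2\xi\le\varepsilon^2f^2/r.\tag{8}$$

If $S=0$, the left side of (8) is zero.

*Step 2: a quadratic upper bound.* Let $X$ attain $f$. We may assume $X\ne0$, since otherwise $J=0$ proves the lemma. Define

$$w_j=\|(D-AX)_{:j}\|+\varepsilon fb_j,\qquad W=\operatorname{diag}(w).$$

Then $\varepsilon f/(2n)\le w_j\le2f$. For any factors $U,V$, the arithmetic–geometric mean inequality gives

$$F(UV^T)\le\Psi(U,V):=\frac\nu2\big(\|U\|_F^2+\|V\|_F^2\big)+\frac12\|(D-AUV^T)W^{-1/2}\|_F^2+\frac12\sum_jw_j.$$

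Choose $X=UV^T$, with $\operatorname{rank}X$ columns $u_i$ and $v_i$, such that $\|U\|_F^2=\|V\|_F^2=\|X\|_*$. Then $\Psi(U,V)\le f+\varepsilon f/2$. Rotate both factors by one orthogonal matrix so that $V^TW^{-1}V=\operatorname{diag}(c_i)$. Since $\|X\|_*\le f/\nu$, we have $0<c_i\le2n/(\varepsilon\nu)$.

*Step 3: rounding to the grid.* The numbers $\nu/\gamma$, for $\gamma\in\Gamma$, form a geometric grid of ratio $1+\varepsilon$. It starts at $\varepsilon/(r\nu)$ and ends at or above $2n/(\varepsilon\nu)$. Replace $(u_i,v_i)$ by $(u_i/t_i,\,t_iv_i)$, where $t_i\ge1$ is the least number that puts $t_i^2c_i$ on the grid. We keep the names $u_i,v_i,c_i$.

The product $UV^T$ is unchanged, and $\|u_i\|$ does not grow. Either $\|v_i\|^2$ grows by a factor of at most $1+\varepsilon$, or the new $c_i$ equals $\varepsilon/(r\nu)$. In the second case $\|v_i\|^2\le c_i\max_jw_j\le2\varepsilon f/(r\nu)$. So $\Psi$ increases by at most $\varepsilon f/2+\varepsilon f$. We now have

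$$\Psi(U,V)\le(1+2\varepsilon)f,\qquad\gamma_i:=\nu/c_i\in\Gamma.$$

*Step 4: replacing the left factor.* Fix $V$. The vectors $o_i=W^{-1/2}v_i/\sqrt{c_i}$ are orthonormal. Put $h_i=DW^{-1/2}o_i/\sqrt{c_i}$. For any $U'$ with columns $u_i'$,

$$\Psi(U',V)=\Psi_0+\frac12\sum_ic_i\big(\|h_i-Au_i'\|^2+\gamma_i\|u'_i\|^2\big),$$

where $\Psi_0\ge0$ does not depend on $U'$. Completing the square, the $i$-th bracket equals $\mu_i+\|u_i'-M_{\gamma_i}h_i\|_{\gamma_i}^2$, where

$$\mu_i=\gamma_ih_i^T(AA^T+\gamma_iI)^{-1}h_i\ge\frac{\gamma_i\|h_i\|^2}{\|A\|_F^2+\gamma_i}.$$

The minimum over $U'$ is therefore $\Psi_{\min}=\Psi_0+\frac12\sum_ic_i\mu_i$, and $\Psi_{\min}\le(1+2\varepsilon)f$.

Choose $u_i'=\sum_l\langle p_l,h_i\rangle x_{l,\gamma_i}$, which lies in the range of $Q^*$. By the accuracy required in Step 3 of Algorithm 2 and the Cauchy–Schwarz inequality,

$$\|u_i'-M_{\gamma_i}\Pi h_i\|_{\gamma_i}^2\le\varepsilon\mu_i.$$

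Also $\|M_\gamma y\|_\gamma\le\|y\|$ for every $y$. Together these give

$$\|u_i'-M_{\gamma_i}h_i\|_{\gamma_i}^2\le2\varepsilon\mu_i+2\|(I-\Pi)h_i\|^2.$$

Since $W\succeq\varepsilon fW_b$, inequality (8) yields

$$\sum_ic_i\|(I-\Pi)h_i\|^2=\sum_i\|(I-\Pi)DW^{-1/2}o_i\|^2\le\frac r{\varepsilon f}\|(I-\Pi)DW_b^{-1/2}\|^2\le\varepsilon f.$$

Therefore

$$F(U'V^T)\le(1+2\varepsilon)\Psi_{\min}+\varepsilon f\le\big((1+2\varepsilon)^2+\varepsilon\big)f\le(1+7\varepsilon)f.\qquad∎$$

## F Proof of Lemma 3.5

**Proof** Let $B=AQ$. For a positive semidefinite $q\times q$ matrix $\Theta$, define

$$\phi(\Theta)=\frac\nu2\operatorname{tr}\Theta+\sum_j\min_z\Big\{\frac\nu2\|z\|^2+\|d_j-B\Theta^{1/2}z\|\Big\}.\tag{9}$$

Let the columns of $Z$ be any choices of $z$ in (9). Then $J=\Theta^{1/2}Z$ satisfies $\|J\|_*\le\frac12(\operatorname{tr}\Theta+\|Z\|_F^2)$. So $F(QJ)$ is at most the resulting value in (9). Conversely, any $J$ has such a factorization with equality, on taking $\Theta=(JJ^T)^{1/2}$.

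Thus $\min\phi=\min_JF(QJ)$. Since $F(0)=\|D\|_{2,1}$, the minimum is attained in

$$\{\Theta\succeq0:\ \operatorname{tr}\Theta\le\|D\|_{2,1}/\nu\}.$$

The ratio of the outer and inner radii of this body is polynomial in $q$.

By the minimax theorem, the $j$-th inner minimum in (9) equals

$$\max_{\|y\|\le1}\Big\{\langle y,d_j\rangle-\frac1{2\nu}y^TB\Theta B^Ty\Big\}.$$

Hence $\phi$ is convex, with Lipschitz constant at most $\nu\sqrt q+n\|A\|^2/\nu$.

Compute once the coordinates of each $d_j$ in the range of $B$, and its distance from that range. After this, each inner objective can be evaluated in $\mathrm{poly}(q)$ time. Its minimizer satisfies $\|z\|^2\le2\|D\|_{2,1}/\nu$. So (F4) solves the inner problems, and thereby evaluates $\phi$. A second use of (F4) minimizes $\phi$.

Finally, every $X$ satisfies

$$\|D\|_{2,1}\le\|D-AX\|_{2,1}+\sqrt n\,\|A\|\|X\|_F\le\sqrt n\,\kappa\,F(X).$$

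A total additive error of $\varepsilon\|D\|_{2,1}/(\sqrt n\,\kappa)$ therefore suffices. In both the inner and outer problems, the Lipschitz constant times the radius is at most $\|D\|_{2,1}\,\mathrm{poly}(n,q,\kappa)$. The cost after preprocessing is thus $n\,\mathrm{poly}(q,\log(n\kappa/\varepsilon))$. ∎

## G Proofs of Lemma 3.6 and Theorem 3.3

**Proof (of Lemma 3.6).** Let $\rho_j=\|(D-Z)_{:j}\|$ and $\rho=\sum_j\rho_j$. If $\rho=0$, project onto the row space of $Z$.

Otherwise, let $w_j$ be the least number of the form $(1+\varepsilon)^t\varepsilon\rho/n$, with $t\in\{0,1,\dots\}$, that is at least $\rho_j$. Then $\sum_jw_j\le(1+2\varepsilon)\rho$, and $w$ has at most $2+\log_{1+\varepsilon}(n/\varepsilon)$ levels.

Let $\Pi$ project onto the graded hull of the row space of $Z$. Then $Z\Pi=Z$, and $\Pi$ commutes with $W=\operatorname{diag}(w)$. By the Cauchy–Schwarz inequality,

$$\|D-D\Pi\|_{2,1}^2\le\Big(\sum_jw_j\Big)\|(D-Z)W^{-1/2}(I-\Pi)\|_F^2\le(1+2\varepsilon)\rho\sum_j\frac{\rho_j^2}{w_j}\le(1+\varepsilon)^2\rho^2.$$

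Each step of this construction is within the stated time. ∎

**Proof (of Theorem 3.3).** It suffices to obtain the factor $1+O(\varepsilon)$ for $\varepsilon\le1/2$. Let $r'=\lceil r(2+\log_{1+\varepsilon}(n/\varepsilon))\rceil$. Run Step 1 of Algorithm 2 with rank $r'$. That step does not involve $\nu$, and when it succeeds, $S\le2f_r$. Set

$$\nu'=\max\{\nu,\ \varepsilon S/(2r')\}.$$

Let $F'$ and $f'_{r'}$ denote the objective and the best rank-$r'$ value with $\nu'$ in place of $\nu$.

*Increasing $\nu$ costs little.* We claim that $f'_{r'}\le(1+2\varepsilon)f_r$. This is clear if $\nu'=\nu$. Otherwise, let $X$ attain $f_r$, and apply Lemma 3.6 to $Z=DX$. The resulting projector has rank and nuclear norm at most $r'$. Hence

$$F'(\Pi)\le\varepsilon S/2+(1+\varepsilon)f_r\le(1+2\varepsilon)f_r.$$

Complete Algorithm 2 with $(\nu',r')$. Since $F\le F'$, Lemmas 3.4 and 3.5 give

$$F(Q^*J^*)\le(1+8\varepsilon)(1+2\varepsilon)f_r$$

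with probability at least $0.85$. It remains to perform the ridge solves. All of them have $\gamma\ge\gamma_0:=\varepsilon\nu'^2/(4n)$.

*A preconditioner.* Write $N_\gamma=DD^T+\gamma I$. The ridge leverage scores are

$$\ell_j=d_j^TN_{\gamma_0}^{-1}d_j=\min_x\big\{\|x\|^2+\|d_j-Dx\|^2/\gamma_0\big\}.$$

Apply Lemma 3.6 to the known matrix $Z=\Pi_0D$, with accuracy $1/2$. This gives a projector $\Pi_1$ of rank $\mathrm{poly}(r',\log mn)$ with $\|D-D\Pi_1\|_{2,1}\le2S$.

Let $e_j$ be the $j$-th coordinate vector. The choices $x=e_j$ and $x=\Pi_1e_j$, together with the inequality $\min(1,\alpha+\beta^2)\le\alpha+\beta$ for $\alpha,\beta\ge0$, show that

$$\ell_j\le\hat\ell_j:=\|\Pi_1e_j\|^2+\|(D-D\Pi_1)e_j\|/\sqrt{\gamma_0}.$$

These bounds can be computed within the claimed time. By the choice of $\nu'$,

$$\sum_j\hat\ell_j\le\operatorname{rank}\Pi_1+2S/\sqrt{\gamma_0}\le\operatorname{rank}\Pi_1+8r'\sqrt n\,\varepsilon^{-3/2}.$$

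Keep column $j$ with probability $\pi_j=\min(1,c\hat\ell_j\log m)$, and scale it by $\pi_j^{-1/2}$. Call the result $\tilde D$. Apply (F5) to $y_j=N_{\gamma_0}^{-1/2}d_j$, and apply Markov's inequality to the number of kept columns. With probability $0.98$, the matrix $\tilde D$ has $\sqrt n\,\mathrm{poly}(r,1/\varepsilon,\log mn)$ columns and

$$\tfrac12N_\gamma\preceq\tilde N_\gamma:=\tilde D\tilde D^T+\gamma I\preceq\tfrac32N_\gamma\qquad\text{for all }\gamma\ge\gamma_0.$$

We abort if too many columns are kept. The SVD of $\tilde D$ costs $mn\,\mathrm{poly}(r,1/\varepsilon,\log mn)$. Afterwards, each $\tilde N_\gamma^{-1}$ can be applied in time $O(mn)$.

*The solves.* For a unit vector $p$, we have $M_\gamma p=D^Ty^*$, where $y^*=N_\gamma^{-1}p$. Starting from $y=0$, iterate

$$y\leftarrow y+\tfrac34\tilde N_\gamma^{-1}(p-N_\gamma y).$$

The eigenvalues of $\tilde N_\gamma^{-1}N_\gamma$ lie in $[2/3,2]$. So each iteration at least halves $\|N_\gamma^{1/2}(y-y^*)\|$, whose initial value is at most $\gamma^{-1/2}$. Moreover,

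$$\|D^T(y-y^*)\|_\gamma\le\|D\|\,\|N_\gamma^{1/2}(y-y^*)\|,\qquad\|D\|_F^2/\gamma\le4n\kappa^2/\varepsilon.$$

Hence $O(\log(kn\kappa/\varepsilon))$ iterations, of cost $O(mn)$ each, reach the accuracy required in Step 3. The total time is as claimed, and the success probability is at least $0.83$. ∎

## References

Alaoui, A. E., & Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *NIPS*.

Avron, H., Clarkson, K. L., & Woodruff, D. P. (2017). Sharper bounds for regularized data fitting. *APPROX/RANDOM*.

Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., & Woodruff, D. P. (2019). A PTAS for $\ell_p$-low rank approximation. *SODA*.

Candès, E. J., Li, X., Ma, Y., & Wright, J. (2011). Robust principal component analysis? *Journal of the ACM*.

Cherapanamjeri, Y., Gupta, K., & Jain, P. (2017). Nearly optimal robust matrix completion. *ICML*.

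Clarkson, K. L., & Woodruff, D. P. (2015). Input sparsity and hardness for robust subspace approximation. *FOCS*.

Cohen, M. B., Musco, C., & Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*.

Deshpande, A., & Varadarajan, K. (2007). Sampling-based dimension reduction for subspace approximation. *STOC*.

Foygel, R., Salakhutdinov, R., Shamir, O., & Srebro, N. (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*.

Frieze, A., Kannan, R., & Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*.

Garber, D., & Kaplan, A. (2021). Low-rank extragradient method for nonsmooth and low-rank matrix optimization problems. *NeurIPS*.

Gillis, N., & Vavasis, S. A. (2018). On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Mathematics of Operations Research*.

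Gong, P., Lai, L., & Ma, J. (2026). Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Mathematica Scandinavica*.

Hsieh, C.-J., & Olsen, P. (2014). Nuclear norm minimization via active subspace selection. *ICML*.

Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*.

Jaggi, M., & Sulovský, M. (2010). A simple algorithm for nuclear norm regularized problems. *ICML*.

Lin, Z., Chen, M., & Ma, Y. (2010). The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.

Lin, Z., Liu, R., & Su, Z. (2011). Linearized alternating direction method with adaptive penalty for low-rank representation. *NIPS*.

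Liu, G., Lin, Z., & Yu, Y. (2010). Robust subspace segmentation by low-rank representation. *ICML*.

Liu, G., & Yan, S. (2012). Active subspace: Toward scalable low-rank learning. *Neural Computation*.

Mahankali, A. V., & Woodruff, D. P. (2021). Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. *SODA*.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., & Jain, P. (2014). Non-convex robust PCA. *NIPS*.

Ruhe, A. (1984). Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra and its Applications*.

Shalev-Shwartz, S., Gonen, A., & Shamir, O. (2011). Large-scale convex minimization with a low-rank constraint. *ICML*.

Sohler, C., & Woodruff, D. P. (2018). Strong coresets for $k$-median and subspace approximation: Goodbye dimension. *FOCS*.

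Song, Z., Woodruff, D. P., & Zhong, P. (2017). Low rank approximation with entrywise $\ell_1$-norm error. *STOC*.

Srebro, N., Rennie, J., & Jaakkola, T. (2004). Maximum-margin matrix factorization. *NIPS*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Xiao, S., Li, W., Xu, D., & Tao, D. (2015). FaLRR: A fast low rank representation solver. *CVPR*.

Xu, H., Caramanis, C., & Sanghavi, S. (2010). Robust PCA via outlier pursuit. *NIPS*.

Yi, X., Park, D., Chen, Y., & Caramanis, C. (2016). Fast algorithms for robust PCA via gradient descent. *NIPS*.
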